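# Learning Bounded-Width Automata with an Unknown Reading Order through Linear Second-Order RNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

An automaton that reads $n$ bits in a known order can be learned from membership queries. When the order is hidden, polynomial-time algorithms were known for width two and, to our knowledge, for no larger width, even under the uniform distribution. We prove that for every fixed width these automata, also called ordered binary decision diagrams, are learnable from membership queries in time $\mathrm{poly}(n,1/\varepsilon)$ under every product distribution. The algorithm treats the automaton as a linear second-order recurrent network and finds an order from Hankel blocks with continuous inputs. Such inputs cannot be queried. Our main tool is a localization theorem, which moves any noticeable excess of Hankel rank into a subcube of logarithmic dimension, where continuous inputs can be simulated exactly.

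## 1 Introduction

Learning algorithms for automata and recurrent models assume that the inputs arrive in the order in which the target consumes them. For a circuit, a table of attributes or a set of sensors, no such order is given. The basic model for this situation is the *oblivious read-once branching program*, or ordered binary decision diagram (OBDD): a machine with $w$ states that reads each of $n$ bits once, in a hidden order.

With a known order, these programs can be learned from queries [1, 3, 14]. Without it, the usual tools fail at constant width. The inner product modulo two has width four and a flat Fourier spectrum, and in most orders it cannot even be approximated by a small program [16]. Nakamura [19] studied the unknown-order problem and solved it for width two. We know of no polynomial-time algorithm for any larger width, even if the inputs are uniform and any hypothesis is allowed.

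In this work we settle the problem under product distributions: *for every fixed width, programs with an unknown order are learnable from membership queries in polynomial time*.

We start from the observation of Rabusseau, Li and Precup [21] that a weighted automaton is a linear second-order RNN (2-RNN) restricted to one-hot inputs. Its behavior on continuous inputs is therefore determined, by multilinearity, by a Hankel tensor of low tensor train rank. We use continuous inputs to search for the order. If a bipartition of the variables has too large a rank, continuous inputs let us blame a single pair of variables, and such pairs guide a search of bounded depth.

The obstacle is that one continuous evaluation is a combination of $2^n$ Boolean ones. We remove it by showing that *a noticeable excess of rank can be found, efficiently, in a subcube of dimension $O(\log n)$ through almost any point*.

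**Summary of contributions.** We prove a *local-to-global relation for the Hankel ranks of bounded-width programs* (Section 3). From it we derive a *polynomial-time learning algorithm for every fixed width* (Section 4). We make no assumption on the transitions or on the singular values of the target, and we use only Boolean queries.

**Related work.** Width-two programs and some special permutation programs are treated in [4, 12, 19]. Gopalan, Klivans and Meka [15] learn under product distributions when a good order is known. For algebraic programs, finding an optimal order is NP-hard [5, 22], and Bhargava et al. [5] find the order of generic programs from evaluations at field elements. Cohen [9] studies how many copies of a gapped tree tensor network state are needed to learn its tree.

Our proofs borrow several ideas. The potential in Section 3 comes from volume sampling [11]. Its analysis uses hyperbolicity [13], in the spirit of [18], and fixes one coordinate at a time, as in localization schemes [8]. Lemma 8 is related to bounds for the coin problem [6, 23] and to Fourier growth [7]; we need a version conditioned on a rare event, which we prove directly. Describing cuts by a few fixed vertices and a system of implications goes back to split decomposition [10]. The last stage is a sampled TT-SVD [20], with the estimator of [17]; a quantum analogue appears in [2].

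*All proofs are given in the supplementary material that follows the references.*

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, $S^c=[n]\setminus S$ and $X+u=X\cup\{u\}$. Expectations are uniform unless stated otherwise, and $\|g\|^2=\mathbb E[g^2]$ for a function $g$. For a square matrix $\mathbf M$, $e_k(\mathbf M)$ is the $k$th elementary symmetric function of its eigenvalues. For $J\subseteq[n]$ and $z\in\{\pm1\}^n$, the *subcube* $Q(J,z)$ consists of the points that agree with $z$ outside $J$. Throughout, $n,w\ge2$ and $K=w+1$. The notation $O_w(\cdot)$ hides constants depending only on $w$.

**Branching programs and linear 2-RNNs.** A function $f:\{\pm1\}^n\to\{\pm1\}$ has *width $w$* if there are a permutation $\pi$, a state $s_0\in[w]$ and maps $\delta_i:[w]\times\{\pm1\}\to[w]$ such that $f(x)$ is a function of $s_n$, where $s_i=\delta_i(s_{i-1},x_{\pi(i)})$. The width of a set is that of its membership function. Fixing variables does not increase the width.

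Let $\mathbf A_i^{\pm}$ be the transition matrices of the program, and let $\boldsymbol\alpha,\boldsymbol\omega$ be its initial and output vectors. As in [21], $f$ is the restriction to the cube of the linear 2-RNN

$$\tilde f(x)=\boldsymbol\alpha^\top\prod_{i=1}^n\Big(\tfrac{1+x_{\pi(i)}}2\mathbf A_i^++\tfrac{1-x_{\pi(i)}}2\mathbf A_i^-\Big)\boldsymbol\omega,\qquad x\in\mathbb R^n .$$

Our 2-RNNs may use different weights at different steps. The polynomial $\tilde f$ is the unique multilinear extension of $f$.

**Hankel matrices.** The Hankel matrix of $g$ across a *cut* $S\subseteq[n]$ has entries $g(x,y)$, for $x\in\{\pm1\}^S$ and $y\in\{\pm1\}^{S^c}$. If $S$ is a prefix of the hidden order, $f$ has rank at most $w$ across $S$. We set

$$\mathrm{err}_r(S)=\min\{\|f-g\| : g \text{ has rank at most } r \text{ across } S\}.$$

**Volume.** Given a subcube $Q$, draw $x^1,\dots,x^K$ from its projection on $S$ and $y^1,\dots,y^K$ from its projection on $S^c$, all independently. The *volume* of the cut is

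$$\Psi_S(Q)=\mathbb E\,\det\big[f(x^i,y^j)\big]_{i,j\le K}^2 .$$

We write $\Psi_S$ when $Q$ is the whole cube. The volume is positive exactly when $f|_Q$ has rank greater than $w$ across $S$. The squared determinant is at most $K^K$, so the volume can be estimated from queries.

Let $\mathbf r_x$ be the row $f|_Q(x,\cdot)$, written in an orthonormal basis of the row span. Two applications of the Cauchy–Binet formula give, for any real weights $\mu$,

$$\mathbb E\Big[\prod_{i\le K}\mu(x^i)\,\det[f(x^i,y^j)]^2\Big]=(K!)^2\,e_K\big(\mathbb E_x[\mu(x)\,\mathbf r_x\mathbf r_x^\top]\big).\tag{1}$$

**Learning model.** The learner knows $n$, $w$ and $\varepsilon$, and may query $f$ at any point of the cube. It does not know $\pi$. Running times count queries and arithmetic operations, with the usual polynomial cost for eigendecompositions.

## 3 A Local-to-Global Relation for Hankel Ranks

We first show that a cut of noticeable volume keeps a positive volume on a very small subcube. Algorithm 1 shrinks the cube around a center $z$. It chooses each coordinate before looking at the value of $z$ there.

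> **Algorithm 1** $\mathrm{Localize}(S,z)$
>
> **Parameters:** $\tau,\zeta\in(0,1/2]$. The threshold $m_0$ and the accuracy of the estimates are set in Section A.1.
>
> 1. Set $J=[n]$.
> 2. While $|J|>m_0$:
>    - For all $v\in J$ and $\sigma=\pm1$, compute an estimate $\hat\Psi_{v,\sigma}\geq 0$ of $\Psi_S(Q(J,z)\cap\{x_v=\sigma\})$.
>    - Remove from $J$ a coordinate $v$ minimizing $1/\hat\Psi_{v,+}+1/\hat\Psi_{v,-}$, where $1/0=\infty$.
> 3. Return $J$.

**Theorem 1.** *Let $f$ have width $w$. Algorithm 1 runs in time $(n/(\tau\zeta))^{O_w(1)}$ and returns a set of size $O_w(\log(n/(\tau\zeta)))$. If $\Psi_S\ge\tau$ and $z$ is uniform, then with probability at least $1-\zeta$ the restriction of $f$ to $Q(J,z)$ has rank greater than $w$ across $S$.*

Because almost every center works, several cuts can be localized around the same center. The union of the resulting sets is still of logarithmic size.

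In general one cannot shrink much further by fixing bits. The $0/1$ indicator of $x_1=\dots=x_\ell$ has rank two across any cut that splits these variables, but rank one as soon as one of them is fixed. Continuous inputs avoid this loss: the rank stays two if all but one variable on each side receive generic real values.

Accordingly, for disjoint $X,Y\subseteq J$, consider the $2^{|X|}\times2^{|Y|}$ block of values of $\tilde f$ in which:

- the variables of $X$ index the rows and those of $Y$ index the columns;
- the other variables of $J$ are indeterminates;
- the variables outside $J$ are set to $z$.

Let $\rho_{J,z}(X,Y)$ be its rank over the field of rational functions.

**Theorem 2.** *The rank $\rho_{J,z}(X,Y)$ is nondecreasing in $J$, $X$ and $Y$. Moreover, let $(P,P')$ be a partition of $J$ into nonempty sets with $X\subseteq P$ and $Y\subseteq P'$. If $\rho_{J,z}(P,P')>\rho_{J,z}(X,Y)$, then there are $u\in P$ and $v\in P'$ such that*

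$$\rho_{J,z}(X+u,Y+v)>\rho_{J,z}(X,Y).$$

By multilinearity, the block is determined by the $2^{|J|}$ Boolean values on $Q(J,z)$. When $|X|,|Y|\le K$, we can compute its rank in time $2^{O_w(|J|)}$ by expanding all minors. Theorem 1 makes this cost polynomial.

## 4 Spectral Learning with an Unknown Order

We now find one balanced cut of low rank, combine such cuts into an order, and learn a linear 2-RNN in that order. *We work with the uniform distribution here; Section B treats product distributions.*

### 4.1 Recovering a Balanced Cut

Fix $U\subseteq[n]$ with $|U|\ge2$. Call $S$ *balanced* if $|U|/6\le|S\cap U|\le5|U|/6$.

The search keeps two small sets $X$ and $Y$, guessed to lie on opposite sides of a prefix of the hidden order. It also keeps a list $\mathcal S$ of rejected cuts, whose localizations expose the rank between $X$ and $Y$. For uniform $z$, define

$$p(\mathcal S,X,Y)=\Pr\big[\rho_{J,z}(X,Y)\ge|\mathcal S|\big],\qquad J=X\cup Y\cup\bigcup_{S\in\mathcal S}\mathrm{Localize}(S,z).$$

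This probability includes the randomness of Algorithm 1 and can be estimated by sampling. We put $\gamma_k=(4n^2)^{-k}$ and always run Algorithm 1 with $\zeta=\gamma_w/2$.

Given a set $E$ of arcs on $[n]$, call $S$ *feasible* if $X\subseteq S\subseteq Y^c$ and no arc leaves $S$.

> **Algorithm 2** $\mathrm{Cut}(\mathcal S,X,Y)$
>
> Set $k=|\mathcal S|$ and $E=\emptyset$, then repeat:
>
> 1. Search for a balanced feasible $S$ as in Section A.3. If the search fails, return *failure*.
> 2. Estimate $\Psi_S$ within $\tau/2$. If the estimate is at most $3\tau/2$, return $S$.
> 3. For all $u\in S$ and $v\notin S$, estimate $p(\mathcal S+S,X+u,Y+v)$ within $\gamma_{k+1}/2$. Let $(u,v)$ have the largest estimate.
> 4. If $k<w$ and $\mathrm{Cut}(\mathcal S+S,X+u,Y+v)$ returns a set, return that set.
> 5. Add the arc $u\to v$ to $E$.

**Theorem 3.** *Let $f$ have width $w$. The call $\mathrm{Cut}(\emptyset,\emptyset,\emptyset)$ runs in time $(n/\tau)^{O_w(1)}$. With probability at least $1-1/(6n)$, it returns a balanced set $S$ with $\Psi_S\le2\tau$.*

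### 4.2 From Cuts to an Order

To order a set $U$, find a balanced cut $S$, order $U\cap S$ and $U\setminus S$ recursively, and place the former first. Start from $U=[n]$. The recursion has depth at most $D=\lceil\log_{6/5}n\rceil$. Put $R=w^D=n^{O(\log w)}$.

**Theorem 4.** *If every cut used has volume at most $2\tau$, then every prefix $P$ of the resulting order satisfies*

$$\mathrm{err}_R(P)^2\le4D^2R\,(2\tau)^{1/K}.$$

The cuts may cross one another and need not be prefixes of the hidden order.

### 4.3 Recovering the 2-RNN

Rename the variables according to the order just found. We build hidden states $\mathbf h_i(x_1,\dots,x_i)$ with orthonormal coordinates, starting from $\mathbf h_0=1$. Let $\mathbf g_i=\mathbf h_{i-1}\otimes(1,x_i)^\top$, and estimate

$$\mathbf G_i=\mathbb E_{x,x',y}\big[f(x,y)f(x',y)\,\mathbf g_i(x)\mathbf g_i(x')^\top\big],$$

where $x,x'$ are prefixes of length $i$ and $y$ is a suffix. Let $\mathbf U_i$ hold the top $R$ eigenvectors of the symmetrized estimate, or all of them if there are fewer. Set $\mathbf h_i=\mathbf U_i^\top\mathbf g_i$. Finally, compute an estimate $\hat{\boldsymbol\omega}$ of $\mathbb E[f\,\mathbf h_n]$ and output $h=\hat{\boldsymbol\omega}^\top\mathbf h_n$.

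**Theorem 5 (main result).** *For every $w$ there is a constant $C_w$ with the following property. Given $\varepsilon\in(0,1/2]$ and membership queries to a function $f$ of width $w$ in an unknown order, the algorithm above runs in time $(n/\varepsilon)^{C_w}$. With probability at least $2/3$, it returns an order and a linear 2-RNN $h$ with $n^{O(\log w)}$ hidden units such that*

$$\Pr_x[\operatorname{sign}h(x)\ne f(x)]\le\|f-h\|^2\le\varepsilon .$$

The confidence can be raised by repetition and validation. The theorem also covers $\pm1$-valued weighted automata with a fixed number $r$ of states per step, since a sign matrix of rank $r$ has at most $2^r$ distinct rows. By the subset construction, it covers nondeterministic programs of fixed width as well.

**Corollary 6.** *Fix $w$ and a finite alphabet $\Sigma$. Under any given product distribution on $\Sigma^n$, width-$w$ programs over $\Sigma$ with an unknown order can be learned from membership queries to error $\varepsilon$ in time $\mathrm{poly}(n,1/\varepsilon)$. The hypothesis is a randomized classifier.*

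## 5 Conclusion and Future Directions

Under product distributions, a bounded-width automaton can be learned with queries in polynomial time even when its reading order is hidden. The continuous inputs of the associated linear 2-RNN reveal a usable order, and Boolean queries suffice to simulate them where they are needed.

The result is qualitative in the width: our bound on $C_w$ is triply exponential in $w\log w$. We do not know whether time $\mathrm{poly}(n,w,1/\varepsilon)$ is possible. Our learner is improper and assumes exact labels. Learning with hypotheses of bounded width, and tolerating adversarial label noise, are natural next questions.

# Supplementary Material

## A Proofs

### A.1 Proof of Theorem 1

We first show that conditioning on a bounded-width event biases most coordinates very little (Lemmas 7 and 8). We then deduce that some coordinate can be fixed at a small cost in volume (Lemma 9). The probability spaces in these three lemmas are finite.

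**Lemma 7.** *For every $W\geq 0$ there is $q_W=2^{O(W)}$ with the following property. Let $(M_i)$ be a martingale with $M_0$ constant, and let $T$ be a bounded stopping time. Suppose that $|M_i-M_{i-1}|\le1$ for $i\le T$, and that each $M_i$ takes at most $W$ values on the event $\{i<T\}$. Then $\mathbb E(M_T-M_0)^2\le q_W$.*

*Proof.* Let $V=\sum_{i\le T}(M_i-M_{i-1})^2$. We must bound $\mathbb EV$. The hypotheses persist if we condition on the history up to a stopping time and restart there. For $W=0$ we have $T=0$, so take $q_0=0$. Let $W\ge1$, $q=q_{W-1}$ and $a=2\sqrt q+1$.

Take an independent copy $(M',T')$, with corresponding sum $V'$. Run $Z=M-M'$ until time $\min(T,T')$. The *cost* of a time interval is the sum of the squared increments of both copies in it. By independence, the expected cost between two stopping times equals the expected squared change of $Z$.

We alternate two kinds of phases, each of which also ends at time $\min(T,T')$.

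- A *near* phase starts with $Z=0$ and runs until $|Z|\ge a$. Its expected cost is at most $(a+2)^2$.
- A *far* phase starts with $|Z|\ge a$ and runs until $Z=0$.

Consider a far phase, and condition on the history before it and on the entire second copy. Before the phase ends, $M'_i$ is one of the $W$ allowed values and $M_i\ne M'_i$. Thus $M_i$ takes at most $W-1$ values, and by induction the expected cost due to $M$ is at most $q$. The same holds for $M'$. The phase therefore has expected cost at most $2q$, and it ends at $Z=0$ with probability at most $2q/a^2\le1/2$.

It follows that the total expected cost is at most $b=2((a+2)^2+2q)$. The total cost is at least $\min(V,V')$. Markov's inequality gives $\Pr[V\ge4b]^2\le1/4$.

Now cut the trajectory of $M$ into stretches, completing a stretch when its squared increments sum to at least $4b$. Each stretch contributes at most $4b+1$, and is completed with conditional probability at most $1/2$. Hence $\mathbb EV\le2(4b+1)=:q_W$, which is $O(q_{W-1}+1)$. ∎

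**Lemma 8.** *For every $W\ge1$ there are $C,c>0$ with the following property. Let $A\subseteq\{\pm1\}^m$ have width $W$ and density $|A|/2^m=e^{1-\Lambda}$, and let $x$ be uniform on $A$. For all Euclidean vectors $\mathbf u_i$ of norm at most one and all $\theta\in(0,1]$,*

$$\mathbb E_A\Big\|\sum_{i\le m}x_i\mathbf u_i\Big\|\le\sqrt m+C\sqrt{m\Lambda}\,\theta^c+2\Lambda/\theta .$$

*Proof.* Number the variables in the reading order. Let $p_i=\Pr[A\mid x_1,\dots,x_i]$ under the uniform law on the cube. Write $p_i=p_{i-1}(1+\beta_ix_i)$, where $\beta_i$ depends on $x_1,\dots,x_{i-1}$ and is zero if $p_{i-1}=0$. Under the uniform law on $A$, $\beta_i$ is the conditional mean of $x_i$. Orthogonality of martingale differences gives

$$\mathbb E_A\Big\|\sum x_i\mathbf u_i\Big\|\le\sqrt m+\mathbb E_A\sum|\beta_i|.\tag{2}$$

A bit of mean $\beta$ has relative entropy at least $\beta^2/2$ with respect to a fair bit. By the chain rule,

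$$\mathbb E_A\sum\beta_i^2\le2(\Lambda-1).\tag{3}$$

Put $q=q_W$ and $\theta_0=1/(4\sqrt q)$, and assume first that $\theta\le\theta_0$. Call step $i$ *large* if $|\beta_i|>\theta$.

Fix a prefix of length $s$ with $p_s>0$. Under uniform continuation, $M_i=p_i/p_s$ is a martingale with at most $W$ values at each time. It is also the density of the continuation conditioned on $A$. Let $T$ be the first $i\ge s$ such that $i=m$, or step $i+1$ is large, or $M_i>2$. Up to time $T$ the increments are at most $2\theta$ in absolute value, so Lemma 7 gives $\mathbb E(M_T-1)^2\le4q\theta^2$. Therefore

$$\mathbb E_A\sum_{s<i\le T}\beta_i^2\le2\,\mathbb E[M_T\log M_T]\le2\,\mathbb E(M_T-1)^2\le8q\theta^2,$$

$$\Pr\nolimits_A[M_T>2]=\mathbb E[M_T\mathbf 1_{M_T>2}]\le2\,\mathbb E(M_T-1)^2\le1/2 .$$

Restart this argument whenever $M_T>2$. From any prefix, the expected sum of the $\beta_i^2$ before the next large step is then at most $16q\theta^2$. Writing $N(\theta)$ for the expected number of large steps under the law on $A$, we obtain

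$$G(\theta):=\theta^2+\mathbb E_A\sum\min(\beta_i^2,\theta^2)\le(16q+1)\,\theta^2(1+N(\theta)).$$

The function $G$ is continuous, and $G'(\theta)=2\theta(1+N(\theta))$ outside a finite set. So $G'\ge2cG/\theta$ there, with $c=1/(16q+1)$. By (3), $G\le2\Lambda$ on $(0,1]$. Integrating from $\theta$ to $\theta_0$ gives

$$G(\theta)\le2\Lambda(\theta/\theta_0)^{2c}.$$

This bound also holds trivially for $\theta_0<\theta\le1$.

Finally, $|\beta|\le\min(|\beta|,\theta)+\beta^2/\theta$. Cauchy–Schwarz and (3) give $\mathbb E_A\sum|\beta_i|\le\sqrt{mG(\theta)}+2\Lambda/\theta$. Substituting in (2) finishes the proof. ∎

**Lemma 9.** *There are $C_1,c_1,\kappa_0>0$, depending only on $w$, with the following property. Let $f$ have width $w$, let $L\ge1$, and let $Q$ be a subcube of dimension $m\ge\kappa_0L$ with $\Psi_S(Q)\ge e^{-L}$. Then some free coordinate $v$ satisfies*

$$\frac12\sum_{\sigma=\pm1}\frac{\Psi_S(Q)}{\Psi_S(Q\cap\{x_v=\sigma\})}\le e^{\eta_m}\le2,\qquad\text{where }\ \eta_m=C_1\Big(\frac1m+\Big(\frac Lm\Big)^{1+c_1}\Big).$$

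*Proof.* Exchanging $S$ and $S^c$ if necessary, assume that the set $I$ of free coordinates in $S$ has size at least $m/2$. Identify rows with points of $\{\pm1\}^I$. Let $\mathbb E^*$ be expectation under the law on $(x^1,\dots,x^K,y^1,\dots,y^K)$ with density $\det[f(x^i,y^j)]^2/\Psi_S(Q)$. Let $\nu$ be the law of $x^1$ under it.

*Step 1: real roots.* For a real function $u$ on rows, put

$$P_u(t)=\mathbb E^*\prod_{i\le K}(1+t\,u(x^i)).$$

By (1), $P_u(t)=e_K(\mathbf C+t\mathbf B)/e_K(\mathbf C)$. Here $\mathbf C=\mathbb E[\mathbf r_x\mathbf r_x^\top]$ is positive definite of some size $N\ge K$, and $\mathbf B=\mathbb E[u(x)\mathbf r_x\mathbf r_x^\top]$ is symmetric.

If $\operatorname{Im}t>0$, all roots of $s\mapsto\det(s\mathbf I+\mathbf B+t\mathbf C)$ lie in the open lower half-plane. By Gauss–Lucas, so do the roots of its $(N-K)$th derivative. Evaluating this derivative at $s=0$ shows that $e_K(\mathbf B+t\mathbf C)\ne0$. Hence the real polynomial $t\mapsto e_K(\mathbf B+t\mathbf C)$ has only real roots. By homogeneity,

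$$P_u(t)=\prod_{j\le K}(1+t\,a_j(u))\qquad\text{with all } a_j(u) \text{ real}.$$

*Step 2: a Gram representation.* Comparing the coefficients of $t$ and $t^2$ gives

$$\Gamma(u):=\sum_ja_j(u)^2=K^2\big(\mathbb E^*u(x^1)\big)^2-K(K-1)\,\mathbb E^*[u(x^1)u(x^2)].$$

Thus $\Gamma$ is a positive semidefinite quadratic form in $u$. The determinant vanishes when $x^1=x^2$, so the diagonal entry of this form at $x$ is $K^2\nu(x)^2$. A Gram factorization provides unit vectors $\boldsymbol\psi(x)$ such that

$$\Gamma(u)=K^2\,\big\|\mathbb E_\nu[u(x)\boldsymbol\psi(x)]\big\|^2\qquad\text{for all }u.$$

Write $\Gamma_v$ for the value at $u(x)=x_v$, and let $\mathbf u_v$ be a unit vector in the direction of $\mathbb E_\nu[x_v\boldsymbol\psi(x)]$. Then

$$\sum_{v\in I}\sqrt{\Gamma_v}=K\,\mathbb E_\nu\Big\langle\boldsymbol\psi(x),\sum_{v\in I}x_v\mathbf u_v\Big\rangle\le K\,\mathbb E_\nu\Big\|\sum_{v\in I}x_v\mathbf u_v\Big\|.\tag{4}$$

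*Step 3: $\nu$ is a mixture of uniform laws on bounded-width sets.* Condition on $x^2,\dots,x^K$, on $y^1,\dots,y^K$, and on the values $b_j=f(x^1,y^j)$. These data determine the density. Given them, $x^1$ is therefore uniform on

$$A=\{x: f(x,y^j)=b_j\text{ for all }j\le K\}.$$

This set has width at most $w^K$, since we can run $K$ restrictions of the program in parallel.

Let $\mu(A)$ be its density. For fixed columns, there are at most $2^K$ such sets and they partition the rows. So $\mathbb E[1/\mu(A)]\le2^K$ under the uniform law, and $\mathbb E^*[1/\mu(A)]\le(2K)^Ke^L$. By Jensen's inequality, $\Lambda=1+\log(1/\mu(A))$ satisfies $\mathbb E^*\Lambda=O_w(L)$.

Apply Lemma 8 to each $A$ with $\theta=(L/m)^{1/4}$, and average. The bound is concave in $\Lambda$, so (4) is at most

$$O_w\big(\sqrt m+\sqrt{mL}\,(L/m)^{c_1/2}\big),\qquad c_1=\min(c,1)/2 .$$

Since $|I|\ge m/2$, some $v\in I$ has $\Gamma_v=O_w(1/m+(L/m)^{1+c_1})$.

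*Step 4: fixing the coordinate.* Restricting every row to $x_v=\sigma$ amounts to weighting it by $1+\sigma x_v$. With $a_j=a_j(x_v)$, this gives

$$\Psi_S(Q\cap\{x_v=\sigma\})=\Psi_S(Q)\prod_j(1+\sigma a_j).$$

For large $\kappa_0$ we have $|a_j|\le1/2$, and then $(1+\sigma a_j)^{-1}\le\exp(-\sigma a_j+a_j^2)$. The average in the statement is thus at most

$$\cosh\Big(\sum_ja_j\Big)e^{\Gamma_v}\le e^{(K/2+1)\Gamma_v}.$$

Choose $C_1$ so that this is at most $e^{\eta_m}$. Then enlarge $\kappa_0$ so that $e^{\eta_m}\le2$. ∎

*Proof of Theorem 1.* Choose $\kappa\ge\kappa_0$ with $C_1\kappa^{-c_1}/c_1\le1/2$, and set

$$L=2\big(\log(2/(\tau\zeta))+C_1\log n+1\big),\qquad m_0=\lceil\kappa L\rceil,\qquad\xi=e^{-L}/(8n).$$

Call an estimate of a volume $\Psi$ *accurate* if it lies in $[\Psi-\xi,\Psi]$. We use empirical means from fresh samples, lowered by $\xi/2$ and truncated at zero. By Hoeffding's inequality, $(n/(\tau\zeta))^{O_w(1)}$ samples make all estimates accurate except with probability $\zeta/2$. The bounds on time and size follow, whatever the value of $\Psi_S$. If $n\le m_0$ there is nothing more to prove.

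Suppose that the current subcube has dimension $m>m_0$ and volume $\Psi\ge e^{-L}$, and that the current estimates are accurate. For the coordinate of Lemma 9, both halves have volume at least $\Psi/4$. Their estimates are therefore too small by a factor of at most $(1-1/(2n))^{-1}\le e^{1/n}$. For the coordinate actually chosen, the estimates are lower bounds. The value of $z$ at that coordinate is a fair bit, independent of the history. So the next volume $\Psi'$ satisfies

$$\mathbb E[1/\Psi']\le e^{\eta_m+1/n}/\Psi .$$

Stop the process when the volume falls below $e^{-L}$, or just before a step that uses an inaccurate estimate. At termination, the expected inverse volume is at most $e^B/\tau$, where

$$B=\sum_{m=m_0+1}^n(\eta_m+1/n)\le C_1\log n+\frac{C_1}{c_1}L\kappa^{-c_1}+1\le L-\log\frac2{\tau\zeta}.$$

By Markov's inequality, the stopped volume is below $e^{-L}$ with probability at most $e^{B-L}/\tau\le\zeta/2$. Hence the final subcube has positive volume with probability at least $1-\zeta$. ∎

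### A.2 Proof of Theorem 2

Shrinking $J$ specializes indeterminates, which cannot increase a rank. Now fix $J$ and $z$, and drop them from the notation.

Let $\mathbb F$ be the field of rational functions in the variables of $J\setminus Y$. Let $\mathbf v$ be the vector over $\mathbb F$ whose entries are the restrictions of $\tilde f$ to the $2^{|Y|}$ assignments of $Y$, with $z$ outside $J$. Write $\partial_T=\prod_{u\in T}\partial/\partial x_u$, and define

$$\mathcal R_X=\operatorname{span}_{\mathbb F}\{\partial_T\mathbf v:T\subseteq X\}.$$

Multilinearity gives $\mathbf v|_{x_u=\pm1}=\mathbf v+(\pm1-x_u)\partial_u\mathbf v$, an invertible change of generators. Applying it to each $u\in X$ shows that $\mathcal R_X$ is the row space of the block. So $\dim\mathcal R_X=\rho(X,Y)$. This proves monotonicity in $X$, and monotonicity in $Y$ is symmetric.

We claim that

$$\rho(X+u,Y)=\rho(X,Y)\ \text{ for all }u\in P\quad\Longrightarrow\quad\rho(P,Y)=\rho(X,Y).\tag{5}$$

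For $u\in P$, the hypothesis says that $\mathcal R_{X+u}=\mathcal R_X$. So $\partial_u$ maps the generators of $\mathcal R_X$ into $\mathcal R_X$, and by the Leibniz rule it preserves $\mathcal R_X$. Iterating gives $\partial_T\mathbf v\in\mathcal R_X$ for every $T\subseteq P$, which proves (5).

Suppose now that $\rho(X+u,Y+v)=\rho(X,Y)=k$ for all $u\in P$ and $v\in P'$. By monotonicity, $\rho(X+u,Y)=\rho(X,Y+v)=k$. Applying (5) with column sets $Y$ and $Y+v$ gives $\rho(P,Y)=\rho(P,Y+v)=k$ for every $v\in P'$. The transpose of (5) then gives $\rho(P,P')=k$, a contradiction. ∎

### A.3 Proof of Theorem 3

Let $S^*$ be a prefix of the hidden order with $|S^*\cap U|=\lfloor|U|/2\rfloor$. Call a pair $(X,Y)$ *consistent* if $X\subseteq S^*\subseteq Y^c$. By monotonicity, every consistent pair satisfies

$$\rho_{J,z}(X,Y)\le w\qquad\text{for all }J\text{ and }z.\tag{6}$$

*The search in line 1.* Start from the set of vertices reachable from $X$, and fail if it meets $Y$. Add the remaining strongly connected components that cannot reach $Y$, one at a time, sinks first. Every set in this chain is feasible. Output the first balanced one, and fail if there is none.

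This search succeeds whenever $S^*$ is feasible. In that case $S^*$ contains the first set of the chain and is contained in the last. So the chain starts with at most $|U|/2$ elements of $U$ and ends with at least $|U|/3$. Each component lies on one side of $S^*$, so it adds at most $\lceil|U|/2\rceil\le2|U|/3$ elements of $U$. The first set with at least $|U|/6$ such elements is therefore balanced.

*Running time.* The arc added in line 5 leaves a feasible set, so it is new. Each call thus makes at most $n^2$ iterations, and calls occur only at levels $k\le w$. A sample for $p$ needs at most $K$ runs of Algorithm 1 and one rank computation with $|J|=O_w(\log(n/\tau))$. In total time $(n/\tau)^{O_w(1)}$, we can make all estimates in lines 2 and 3 accurate with probability at least $1-1/(6n)$. Assume that they are. Then any returned set is balanced and has volume at most $2\tau$.

*Invariant.* We show that every call at level $k$ has $p(\mathcal S,X,Y)\ge\gamma_k$, and that its line 3 selects a pair with

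$$p(\mathcal S+S,X+u,Y+v)\ge\gamma_{k+1}.\tag{7}$$

At level zero, $p=1$. Suppose that $p(\mathcal S,X,Y)\ge\gamma_k$ and that line 3 is reached, so $\Psi_S\ge\tau$. Draw $z$ and $J$ as in the definition of $p(\mathcal S,X,Y)$, and put $J'=J\cup\mathrm{Localize}(S,z)$. By Theorem 1 and monotonicity, with probability at least $\gamma_k-\zeta\ge\gamma_k/2$ we have both

$$\rho_{J',z}(X,Y)\ge k\qquad\text{and}\qquad\rho_{J',z}(J'\cap S,J'\setminus S)>w\ge k .$$

On this event, some $u\in J'\cap S$ and $v\in J'\setminus S$ satisfy $\rho_{J',z}(X+u,Y+v)\ge k+1$. This follows from Theorem 2 if the first rank equals $k$, and from monotonicity otherwise.

There are at most $n^2$ pairs, so one of them has $p(\mathcal S+S,X+u,Y+v)\ge\gamma_k/(2n^2)=2\gamma_{k+1}$. The pair with the largest estimate satisfies (7). This is also the invariant for the recursive call.

*Success.* We show by downward induction on $k$ that every call with a consistent pair returns a set. It suffices to check that $S^*$ stays feasible, since then line 1 never fails. Suppose that an arc $u\to v$ is added.

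- If $k=w$, then (6) and (7) show that $(X+u,Y+v)$ is inconsistent.
- If $k<w$, the recursive call failed, so the same pair is inconsistent by induction.

In both cases the arc does not leave $S^*$. The initial pair is consistent, so the theorem follows. ∎

### A.4 Proof of Theorem 4

*Small volume implies small error.* Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathbb E[\mathbf r_x\mathbf r_x^\top]$ on the whole cube. By the Eckart–Young theorem, $\mathrm{err}_w(S)^2=\sum_{j>w}\lambda_j$.

By (1), $\Psi_S$ is at least the sum of $\lambda_{j_1}\cdots\lambda_{j_K}$ over ordered tuples of distinct indices. Once at most $w$ indices have been chosen, the remaining eigenvalues sum to at least $\mathrm{err}_w(S)^2$. Hence $\Psi_S\ge\mathrm{err}_w(S)^{2K}$. Every cut used therefore satisfies

$$\mathrm{err}_w(S)\le\eta:=(2\tau)^{1/(2K)}.$$

*Combining two cuts.* We claim that for all $S,T\subseteq[n]$ and $r\ge1$,

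$$\mathrm{err}_{wr}(S\cap T)\le\mathrm{err}_w(S)+\sqrt w\,\big(\mathrm{err}_w(S)+\mathrm{err}_r(T)\big).\tag{8}$$

Taking complements gives the same bound for $S\cup T$.

Let $g$ and $g'$ attain $\mathrm{err}_w(S)$ and $\mathrm{err}_r(T)$. Write $x$ and $y$ for the variables in $S$ and $S^c$. Let $\phi_1,\dots,\phi_k$, with $k\le w$, be an orthonormal basis of the span of the rows $g(x,\cdot)$. Draw $y^1,\dots,y^k$ with density $\det[\phi_j(y^i)]^2/k!$. For a function $u(y)$, let $\mathcal Iu=\sum_jc_j\phi_j$ be its interpolant at these points.

By Cramer's rule and Cauchy–Binet, $\mathbb E\,c_j^2$ is at most the Gram determinant of the basis with $\phi_j$ replaced by $u$. By Hadamard's inequality, this is at most $\|u\|^2$. Thus $\mathbb E\|\mathcal Iu\|^2\le w\|u\|^2$.

Apply $\mathcal I$ to each row. Since $\mathcal Ig=g$, some choice of points satisfies $\|\mathcal Ig'-g\|\le\sqrt w\,\|g'-g\|$. Moreover,

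$$\mathcal Ig'(x,y)=\sum_{i\le k}\ell_i(y)\,g'(x,y^i)$$

for certain functions $\ell_i$. Each summand has rank at most $r$ across $S\cap T$. The triangle inequality now gives (8).

*Prefixes.* If $U$ is split by $S$, a prefix of its order has the form $U\cap(S\cap T)$ or $U\cap(S\cup T)$, where $T$ cuts out a prefix of the appropriate part. By induction, every prefix of the final order is obtained from $\emptyset$ or $[n]$ by at most $D$ successive intersections or unions with cuts that were used.

The initial set has $\mathrm{err}_1=0$. By (8), each operation multiplies the rank by $w$ and replaces an error $e$ by at most $\sqrt w\,(e+2\eta)$. Hence $\mathrm{err}_R(P)\le2Dw^{D/2}\eta$, as required. ∎

### A.5 Proof of Theorem 5

Take $\tau=\frac12\big(\varepsilon/(16nD^2R)\big)^K$. The order needs $n-1$ applications of Theorem 3, each taking time $(n/\varepsilon)^{O_w(1)}$. All of them succeed with probability at least $5/6$. By Theorem 4, every prefix $P$ then has $\mathrm{err}_R(P)^2\le\varepsilon/(4n)$.

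The coordinates of $\mathbf g_i$ and $\mathbf h_i$ are orthonormal, whatever the estimates are. Since $f^2=1$, each scalar being averaged in Section 4.3 has second moment one. By Chebyshev's inequality, $\mathrm{poly}(n,R,1/\varepsilon)$ fresh samples ensure both of the following with probability at least $5/6$:

- every $\mathbf G_i$ is estimated within $\xi=\varepsilon/(8nR)$ in operator norm;
- $\mathbb E[f\,\mathbf h_n]$ is estimated with squared Euclidean error at most $\varepsilon/2$.

Let $\Pi_i$ be the orthogonal projection onto the functions of the form $\mathbf h_i(x_1,\dots,x_i)^\top\mathbf c(x_{i+1},\dots,x_n)$. These spaces decrease with $i$, and $\Pi_0f=f$.

With $\mathbf c(y)=\mathbb E_x[f(x,y)\mathbf g_i(x)]$, we have $\Pi_{i-1}f=\mathbf g_i^\top\mathbf c$ and $\mathbf G_i=\mathbb E[\mathbf c\mathbf c^\top]$. So the eigenvalues of $\mathbf G_i$ are the squared singular values of $\Pi_{i-1}f$ across the $i$th prefix.

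The operator $\Pi_{i-1}$ is a contraction acting only on variables of that prefix. It therefore cannot increase the distance to rank $R$. The eigenvalues of $\mathbf G_i$ beyond the first $R$ thus sum to at most $\varepsilon/(4n)$. Using estimated eigenvectors loses at most a further $2R\xi$, so

$$\|\Pi_{i-1}f-\Pi_if\|^2=\operatorname{tr}\mathbf G_i-\operatorname{tr}(\mathbf U_i^\top\mathbf G_i\mathbf U_i)\le\frac\varepsilon{4n}+2R\xi=\frac\varepsilon{2n}.$$

These differences are mutually orthogonal, so $\|f-\Pi_nf\|^2\le\varepsilon/2$. Finally, $\Pi_nf=\mathbb E[f\,\mathbf h_n]^\top\mathbf h_n$, and

$$\|f-h\|^2=\|f-\Pi_nf\|^2+\|\Pi_nf-h\|^2\le\varepsilon .$$

Every sign error contributes at least one to $(f-h)^2$, which completes the proof. ∎

## B Lifting the Uniformity Assumption

We prove Corollary 6. Let $d=|\Sigma|$ and $b=\lceil\log_2(2nd/\varepsilon)\rceil$. Round the cumulative probabilities of each marginal to multiples of $2^{-b}$. This changes the product distribution by at most $\varepsilon/2$ in total variation.

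A rounded marginal is sampled from $b$ uniform bits by checking which of $d$ intervals contains the number they encode. Read these bits starting from the most significant. At each step, the bits read so far either determine the letter or describe one of at most $d-1$ dyadic intervals containing a breakpoint. So $2d$ states suffice to decode a letter.

Composing the target with these decoders gives a function of $nb$ bits with width at most $2dw$. One query to it costs one query to the target. Learn it to error $\varepsilon/2$ by Theorem 5.

To classify $x\in\Sigma^n$, evaluate the learned classifier on a uniformly random encoding of $x$, answering arbitrarily if there is none. The error is at most $\varepsilon/2$ under the rounded distribution, and hence at most $\varepsilon$ under the original one. ∎
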